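# How Much Does Censorship Lose Against a Wishful Thinker?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the loss from censorship in Augias and Barreto's persuasion model. A receiver with degree of wishfulness $\rho$ has a private threshold with a log-concave density and, with probability $p$, a state-dependent baseline payoff. With two states, the optimal policy earns at most $1+p$ times as much as the best upper censorship, whatever $\rho$ is. For every $p<1$ this factor is tight, even if lower censorship is also allowed. With arbitrary finite state spaces in $[0,1]$, the worst factor over all priors, densities and values of $p$ is $\bigl(\frac{2\ln 2}{e}+o(1)\bigr)\rho/\ln\rho$ as $\rho\to\infty$. The lower bound uses $p=1$ and applies to every monotone partition of the states.

## 1 Introduction

One of the most useful conclusions of information design is that a simple policy is often optimal. Suppose a Bayesian receiver acts when the expected state exceeds his private threshold, and the threshold has a log-concave density. The sender should then use *upper censorship*: she pools the high states and discloses the others.

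Augias and Barreto (2020) show that wishful thinking can reverse this advice. Their model has two states. With probability $p$, the receiver has a baseline payoff that a Bayesian would ignore but that changes what a wishful thinker hopes for. Their main theorem states that, for a fixed density and $p>0$, upper censorship is optimal when the degree of wishfulness $\rho$ is below a threshold $\underline\rho$. *Lower censorship*, which pools the low states, is optimal when $\rho$ is above a second threshold $\bar\rho$.

In this paper we ask how far that theorem can be improved. Is some censorship policy optimal at every $\rho$? If not, is one nearly optimal, and does the answer survive with more states?

The first question has a negative answer. With two states and $p=1$, at any $\rho>0$, every policy with two posteriors is the unique optimum for some log-concave density (Proposition 1). What survives is a payoff guarantee. Theorem 1 shows that, with two states, upper censorship always earns at least $1/(1+p)$ of the optimum. For each $p<1$ this share cannot be raised, even by also allowing lower censorship.

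Our main result, Theorem 2, keeps the same payoffs and allows any finite set of states in $[0,1]$. Over all priors, log-concave densities and values of $p$, the worst ratio of the optimum to the best upper censorship is asymptotically
$$\frac{2\ln 2}{e}\cdot\frac{\rho}{\ln\rho}\qquad(\rho\to\infty).$$
The examples attaining this rate have $p=1$ and vary with $\rho$. In them every monotone partition loses the same factor, so no such partition can replace censorship as a general prescription.

The proof treats favorable states as a resource that the sender divides among her signals. Different receiver types weigh these states differently, so the sender can save resources by matching states to types. We show that this saving is at most of order $\sqrt\rho$, and we construct a prior that attains this order. The square root is the source of the factor 2 in the constant.

**Related literature.** We work in the commitment framework of Kamenica and Gentzkow (2011), with beliefs formed as in Caplin and Leahy (2019). The closest paper is Augias and Barreto (2020), whose model we use. They identify the optimal policy for small and large $\rho$, while we bound the loss from simple policies uniformly over instances.

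In *linear* problems, where only the posterior mean matters, simple policies perform well. Kolotilin, Mylovanov and Zapechelnyuk (2022) characterize when upper censorship is optimal. Chen, Lin, Tang and Tucker-Foltz (2026) prove that interval partitions obtain half of the optimum in one-dimensional linear problems with a continuous prior, and that this is tight. Theorem 2 shows that no constant share survives wishful thinking, even when the material payoffs make censorship exactly optimal for a Bayesian. Mensch (2021) and Kolotilin, Li and Zapechelnyuk (2024) study the form of optimal monotone policies.

The closest approximation results for behavioral receivers concern logit choice. Feng, Ho and Tang (2024) show that censorship remains optimal if the sender's payoff is state-independent. If it is state-dependent, the worst-case loss is proportional to the number of states. In the state-independent case, Feng, Ho, Tang and Wei (2026) obtain a tight constant guarantee when the logit parameter is unknown. Our sender's payoff is state-independent, so the loss we find is due to the receiver's beliefs.

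We borrow three tools. The reduction to signals that pool at most two states is due to Kolotilin, Corrao and Wolitzky (2023). Our example uses their negative assortative pattern, which is related to the nested intervals of Guo and Shmaya (2019). Its prior adapts the equal-revenue distribution of auction theory (see Hart and Nisan, 2017). Finally, the saving from matching states to types is measured by the sum of maximized likelihoods of Shtarkov (1987). Its square-root growth in one-parameter families is classical (Rissanen, 1996), and we prove the uniform version that we need.

## 2 Model

### 2.1 Setting

**Actions, states and payoffs.** The state $\omega$ lies in a finite set $\Omega\subset[0,1]$ with at least two elements. The common prior $\mu_0$ has full support. The receiver chooses $a\in\{0,1\}$, and the sender's payoff is $a$. The receiver's material payoff is
$$u(a,\omega,\gamma,\theta)=a(\omega-\theta)+\gamma\theta(1-\omega).$$
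He privately knows $\gamma\in\{0,1\}$ and $\theta\in[0,1]$, which are independent of each other and of the state. We have $\gamma=1$ with probability $p$. The threshold $\theta$ has distribution function $F$ and an *admissible* density $f$, meaning that $f$ is strictly positive, continuously differentiable and log-concave on $[0,1]$.

**Receiver's beliefs and behavior.** At a Bayesian posterior $\mu$, the receiver chooses an action and a belief $\eta$ to maximize $E_\eta u-\rho^{-1}\mathrm{KL}(\eta\,\|\,\mu)$, where $\rho>0$. His action therefore maximizes $E_\mu e^{\rho u}$ (Caplin and Leahy, 2019; Augias and Barreto, 2020, Proposition 1). Define
$$A(\theta,\omega)=e^{\rho(1-\theta)\omega},\qquad B(\theta,\omega)=e^{\rho\theta(1-\omega)},\qquad h=A-B=e^{-\rho\theta\omega}\bigl(e^{\rho\omega}-e^{\rho\theta}\bigr).$$
Note that $A/B=e^{\rho(\omega-\theta)}$, and that $h$ is strictly increasing in $\omega$ and strictly decreasing in $\theta$.

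Type $(\gamma,\theta)$ takes action 1 when $\theta$ is at most the *cutoff* $\vartheta_\gamma(\mu)$, defined by
$$\vartheta_0(\mu)=\rho^{-1}\ln E_\mu e^{\rho\omega},\qquad E_\mu\, h(\vartheta_1(\mu),\omega)=0 .$$
Since $h(\theta,\omega)\le e^{-\rho\theta^2}(e^{\rho\omega}-e^{\rho\theta})$ for all $\theta$ and $\omega$, we have $\vartheta_1\le\vartheta_0$.

**Information design problem.** Let $V_\gamma=F\circ\vartheta_\gamma$ and $V=(1-p)V_0+pV_1$, so that
$$V_1\le V\le V_0. \tag{1}$$
A policy is a distribution of posteriors with mean $\mu_0$, and its value is the expectation of $V$. We write $\mathrm{OPT}$ for the highest value.

**Simple policies.** Write the state as a nonincreasing function $\omega(r)$ of a *rank* $r$ that is uniform on $[0,1]$.

- *Upper censorship* pools the ranks $r\le q$, for some $q$, and otherwise discloses the state.
- *Lower censorship* pools the ranks $r\ge q$ and otherwise discloses the state.
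- An *interval policy* partitions the ranks into finitely many intervals, called cells, and reports the cell.

Interval policies include all monotone partitions of $\Omega$. They also include both kinds of censorship, with randomization at the boundary state. Let $\mathrm{UC}$ and $\mathrm{INT}$ be the suprema of the values of upper censorships and of interval policies. Then $0<\mathrm{UC}\le\mathrm{INT}\le\mathrm{OPT}$.

### 2.2 Discussion of the state space

The case $\Omega=\{0,1\}$ is exactly the model of Augias and Barreto. Our only change is to allow intermediate states.

Finiteness is a convenience. Each of OPT, INT and UC is a supremum over a class of signals about $r$, and these classes do not depend on the prior. Moreover, $V$ is uniformly continuous on the compact space $\Delta([0,1])$. All three values are therefore continuous under uniform perturbations of $\omega(\cdot)$. Hence the guarantee in Theorem 2 extends to all priors on $[0,1]$, and its examples can be made atomless.

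## 3 The cost of censorship

### 3.1 A benchmark

We use the following result of Kolotilin, Mylovanov and Zapechelnyuk (2022); for finite state spaces see also Alonso and Câmara (2016). If the sender's payoff is $G(E_\mu z)$, where $z$ is a real-valued state and $G'$ is continuous and quasi-concave, then some upper censorship is optimal.

**Lemma 1.** *If $p=0$, then $\mathrm{OPT}=\mathrm{UC}$. For every $p<1$, $\mathrm{OPT}\le \mathrm{UC}/(1-p)$.*

*Proof.* Take $z=e^{\rho\omega}$ and $G(z)=F(\rho^{-1}\ln z)$. Then $G'(e^{\rho\theta})=f(\theta)e^{-\rho\theta}/\rho$ is quasi-concave, which gives the first claim. The second follows because $(1-p)V_0\le V\le V_0$. ∎

Any loss from upper censorship is thus due to the types with $\gamma=1$.

### 3.2 Two states

When $\Omega=\{0,1\}$, we identify a belief with the probability of state 1. Our first result shows that, for $p=1$, log-concavity places no restriction on the two posteriors that the sender induces.

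**Proposition 1.** *Let $\Omega=\{0,1\}$ and $p=1$. For every $\rho>0$ and all $0\le\mu_L<\mu_0<\mu_H\le1$, there is an admissible density for which the policy supported on $\{\mu_L,\mu_H\}$ is the unique optimum.*

*Proof.* See Appendix A.

In particular, the thresholds $\underline\rho$ and $\bar\rho$ cannot be chosen independently of $f$. A payoff guarantee, however, does hold uniformly.

**Theorem 1 (Two states).** *Let $\Omega=\{0,1\}$.*

*(i) For every $p\in[0,1]$, $\rho>0$, prior and admissible density, $\mathrm{OPT}\le(1+p)\,\mathrm{UC}$.*

*(ii) For every $p\in[0,1)$, the supremum of $\mathrm{OPT}/\mathrm{INT}$ over $\rho$, priors and admissible densities equals $1+p$.*

*Proof.* See Appendix B.

In the worst case the sender nearly knows $\theta$ but does not know $\gamma$. Wishful thinking turns the two values of $\gamma$ into two very different standards of evidence, both far below certainty. The sender would like her bad news to just meet the lower standard and her good news to just meet the higher one. Censorship makes one of the two messages conclusive, and so gives up one of these gains.

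Theorem 1(ii) and Proposition 1 together show that, for every $p>0$, there are instances in which neither kind of censorship is optimal. The two thresholds of Augias and Barreto therefore cannot in general be merged. (Part (ii) of their theorem is printed with $\underline\rho$. Their proof concerns $\bar\rho$, and we read the statement that way.)

### 3.3 Main result

Let
$$L(\rho)=\frac{2\ln2}{e}\cdot\frac{\rho}{\ln\rho}.$$

**Theorem 2 (Many states).** *The following hold as $\rho\to\infty$, with $o(1)$ terms that depend only on $\rho$.*

*(i) For every finite $\Omega\subset[0,1]$, prior, $p\in[0,1]$ and admissible density,*
$$\mathrm{OPT}\le(1+o(1))\,L(\rho)\,\mathrm{UC}.$$

*(ii) For $p=1$ and every large $\rho$, there are a prior on $O(\rho)$ states and an admissible density such that*
$$\mathrm{OPT}\ge(1-o(1))\,L(\rho)\,\mathrm{INT}.$$

*Proof.* See Appendix C.

Upper censorship thus has asymptotically the same worst-case guarantee as the whole class of interval policies. Since only the product $\rho u$ affects behavior, the theorem also describes a receiver of fixed wishfulness whose material stakes grow.

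The example gives the intuition for the constant. Let $F(\theta)=\theta^k$, so that $\ln F$ rises by $k\ln2$ between $\theta=1/2$ and $\theta=1$. The prior has many common low states and many very rare high states. Pairing each low state with a high state produces cutoffs spread over $[1/2,1]$. We choose the prior so that each unit of $\ln F$ contributes one unit of payoff, and the pairs then earn about $k\ln 2$.

An interval policy can mix high and low states in only one cell, so it collects only one of these units. In compensation, that cell receives all the high states, of which about $\sqrt\rho$ matter to any given type. This raises the logarithm of the cell's cutoff by about $(\ln\rho)/(2\rho)$. The ratio of the two payoffs is then about
$$k\ln2\cdot\exp\Bigl(-\frac{k\ln\rho}{2\rho}\Bigr),$$
which is largest at $k=2\rho/\ln\rho$, where it equals $L(\rho)$. Part (i) shows that no other instance is asymptotically worse.

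By Lemma 1, an unbounded loss requires $p$ to approach 1. For fixed $p<1$ and unrestricted $\rho$ and $\Omega$, the worst ratio lies between $1+p$ and $1/(1-p)$. We do not determine its exact value.

## References

Alonso, R. and Câmara, O. (2016). Political disagreement and information in elections. *Games and Economic Behavior* 100, 390–412.

Augias, V. and Barreto, D. M. A. (2020). Persuading a wishful thinker. arXiv:2011.13846. We refer to the revised version with a privately informed receiver.

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Caplin, A. and Leahy, J. (2019). Wishful thinking. NBER Working Paper 25707.

Chen, Y., Lin, T., Tang, W. and Tucker-Foltz, J. (2026). Explainable information design. arXiv:2508.14196.

Feng, Y., Ho, C.-J. and Tang, W. (2024). Rationality-robust information design: Bayesian persuasion under quantal response. *SODA 2024*; arXiv:2207.08253.

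Feng, Y., Ho, C.-J., Tang, W. and Wei, T. (2026). Less rational, more transparent: Censorship as (robustly) optimal disclosure. arXiv:2611.29456.

Guo, Y. and Shmaya, E. (2019). The interval structure of optimal disclosure. *Econometrica* 87, 653–675.

Hart, S. and Nisan, N. (2017). Approximate revenue maximization with multiple items. *Journal of Economic Theory* 172, 313–347.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Kolotilin, A., Corrao, R. and Wolitzky, A. (2023). Persuasion and matching: Optimal productive transport. arXiv:2311.02889.

Kolotilin, A., Li, H. and Zapechelnyuk, A. (2024). On monotone persuasion. arXiv:2412.14400.

Kolotilin, A., Mylovanov, T. and Zapechelnyuk, A. (2022). Censorship as optimal persuasion. *Theoretical Economics* 17, 561–585.

Mensch, J. (2021). Monotone persuasion. *Games and Economic Behavior* 130, 521–542.

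Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42, 40–47.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23(3).

# Mathematical Appendix

## A Proof of Proposition 1

With two states, $\vartheta_\gamma$ is an increasing bijection of $[0,1]$. Its inverse $c_\gamma$ satisfies
$$\frac{c_\gamma(\theta)}{1-c_\gamma(\theta)}=e^{\gamma\rho\theta}\,\frac{e^{\rho\theta}-1}{e^{\rho}-e^{\rho\theta}}. \tag{2}$$
Put $\tau=\rho(\theta-\frac12)$, $z=e^{-\rho/2}$, $P=1-z\cosh\tau$ and $Q=\cosh\tau-z$. Both $P$ and $Q$ are positive for $\theta\in[0,1]$, and
$$c_1=\frac12+\frac{\sinh\tau}{2Q},\qquad c_1'=\frac{\rho P}{2Q^2},\qquad(\ln c_1')''=-\rho^2\Bigl(\frac{zQ}{P^2}+\frac{2P}{Q^2}\Bigr)<0 .$$

Let $g(\mu)=(\mu-\mu_L)^2(\mu-\mu_H)^2$, and define
$$W(\mu)=\mu-\varepsilon\bigl[g(\mu)-(1-\mu)g(0)-\mu g(1)\bigr],\qquad F=W\circ c_1 .$$
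Then $F(0)=0$, $F(1)=1$, and $F\to c_1$ in $C^3[0,1]$ as $\varepsilon\to0$. So $f=F'$ is admissible for small $\varepsilon>0$.

For this density $V=W$. The value of a policy is therefore a constant minus $\varepsilon$ times the expectation of $g$. It is maximal exactly when the policy is supported on $\{\mu_L,\mu_H\}$. ∎

## B Proof of Theorem 1

**Part (i).** Let $R(\mu)=V(\mu)/\mu$. Since $V(0)=0$,
$$\mathrm{UC}=\mu_0\max_{\mu\ge\mu_0}R(\mu)\ \ge\ V(\mu_0).$$
Some optimal policy is supported on two beliefs $\mu_L\le\mu_0\le\mu_H$. Let $\pi$ be the probability of $\mu_H$, so that $\pi\le\mu_0/\mu_H$.

As in Lemma 1, $V_0$ is convex and then concave. Hence $\mu V_0'(\mu)-V_0(\mu)$ starts at zero, rises and then falls, where either phase may be empty. Let $\mu^*$ be the last point at which it is nonnegative. Then $V_0(\mu)/\mu$ is nondecreasing on $(0,\mu^*]$, and $V_0$ coincides with its concave envelope on $[\mu^*,1]$.

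Suppose that $\mu_0\ge\mu^*$. The expectation of $V_0$ is then at most $V_0(\mu_0)$. Using (1) and the monotonicity of $V_1$,
$$\mathrm{OPT}\le(1-p)V_0(\mu_0)+pV_1(\mu_0)+p\pi V_1(\mu_H)\le V(\mu_0)+p\mu_0R(\mu_H)\le(1+p)\mathrm{UC}.$$

Suppose instead that $\mu_0<\mu^*$. Then $(1-p)V_0(\mu_L)\le\mu_LR(\mu_0)$, and $V_1(\mu_L)\le V(\mu_0)$. Since $(1-\pi)\mu_L+\pi\mu_H=\mu_0$,
$$\mathrm{OPT}\le(1-\pi)\mu_LR(\mu_0)+\pi\mu_HR(\mu_H)+pV(\mu_0)\le(1+p)\mathrm{UC}.$$

**Part (ii).** The case $p=0$ follows from (i), so let $0<p<1$. An interval policy induces at most one posterior other than 0 and 1. It is therefore a mixture of full disclosure and a censorship policy, and it suffices to bound the two kinds of censorship.

Let $\mu_L=c_0(1/4)$, $\mu_H=c_1(1/4)$ and $\mu_0=(1-p)\mu_H$. By (2), $\mu_L\sim e^{-3\rho/4}$ and $\mu_H\sim e^{-\rho/2}$ as $\rho\to\infty$. Fix $\rho$ large enough that $\mu_L<\mu_0$.

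Let $f$ be a normal density centered at $1/4$ and truncated to $[0,1]$, and let its variance tend to zero. The increasing function $V$ tends to $1-p$ on $(\mu_L,\mu_H)$ and to $1$ on $(\mu_H,1]$. In the limit:

- Upper censorship earns at most $\max\{1-p,\ \mu_0/\mu_H\}=1-p$.
- Lower censorship earns at most $V(\mu_0)+\mu_0$, which tends to $1-p+\mu_0$.
- Posteriors slightly above $\mu_L$ and $\mu_H$ earn arbitrarily close to $1-p+p\,\frac{\mu_0-\mu_L}{\mu_H-\mu_L}$.

Now let $\rho\to\infty$. The first two bounds tend to $1-p$, and the third tends to $(1-p)(1+p)$. Together with (i), this proves the claim. ∎

## C Proof of Theorem 2

### C.1 Preliminaries

Let $\mathrm{OPT}_\gamma$ and $\mathrm{UC}_\gamma$ be the values for the payoff $V_\gamma$. By Lemma 1,
$$\mathrm{OPT}\le(1-p)\mathrm{UC}_0+p\,\mathrm{OPT}_1,\qquad \mathrm{UC}\ge\max\{(1-p)\mathrm{UC}_0,\ p\,\mathrm{UC}_1\}.$$
Thus $\mathrm{OPT}/\mathrm{UC}\le1+\mathrm{OPT}_1/\mathrm{UC}_1$. We may therefore assume that $p=1$ throughout. We write $C=\mathrm{UC}$, and "cutoff" now means $\vartheta_1$.

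**Lemma 2 (Pooling).**

*(a) $\sum_\omega\mu_0(\omega)F(\omega)\le C$.*

*(b) If a measure $0\le\nu\le\mu_0$ of total mass $q$ satisfies $\sum_\omega\nu(\omega)h(\theta,\omega)\ge0$, then $qF(\theta)\le C$.*

*Proof.* Full disclosure is an upper censorship, which gives (a). For (b), since $h$ increases in $\omega$, the inequality still holds when $\nu$ is replaced by the top mass $q$ of the prior. That pool therefore has cutoff at least $\theta$. ∎

**Lemma 3 (Splitting).** *Let a posterior on two states $x<y$ have cutoff $T>x$, and let $T\le\theta\le y$. The posterior is a mixture of the point mass at $x$ and a posterior with cutoff $\theta$. The latter has weight at least*
$$\frac{e^{2\rho T}\,(1-e^{\rho(x-T)})}{e^{2\rho\theta}\,(1-e^{\rho(x-\theta)})}\ \ge\ \frac12\cdot\frac{e^{2\rho T}-e^{2\rho x}}{e^{2\rho\theta}-e^{2\rho x}}. \tag{3}$$

*Proof.* The probability of $y$ that produces cutoff $t\in[x,y]$ is the increasing function
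$$w(t)=\frac{e^{\rho t(y-x)}(e^{\rho t}-e^{\rho x})}{(e^{\rho t(y-x)}-1)(e^{\rho t}-e^{\rho x})+e^{\rho y}-e^{\rho x}}.$$
The required weight is $w(T)/w(\theta)$. The denominator above increases in $t$, and $y-x\le1$, so this weight is at least the left side of (3). The inequality in (3) follows from
$$e^{2\rho t}(1-e^{\rho(x-t)})=\frac{e^{2\rho t}-e^{2\rho x}}{1+e^{\rho(x-t)}},$$
because the last denominator lies in $[1,2]$. ∎

**Lemma 4 (Shtarkov sum).** *Let $\nu$ be a positive measure on a finite set $Y\subset[0,1]$. For $\theta\in[0,1]$, let $P_\theta$ be the probability distribution proportional to $\nu(y)e^{-\rho\theta y}$. Then*
$$\sum_{y\in Y}\max_{\theta\in[0,1]}P_\theta(y)\le2e\lceil\sqrt\rho\,\rceil .$$

*Proof.* Choose a maximizer $\theta_y$ for each $y$. For $y,z\in Y$,
$$\frac{P_{\theta_y}(y)}{P_{\theta_z}(y)}\cdot\frac{P_{\theta_z}(z)}{P_{\theta_y}(z)}=e^{-\rho(\theta_y-\theta_z)(y-z)},$$
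and both factors on the left are at least 1. Hence $(\theta_y-\theta_z)(y-z)\le0$, and
$$P_{\theta_y}(y)\le e^{\rho|\theta_y-\theta_z||y-z|}P_{\theta_z}(y).$$

Divide $[-1,1]$ into $2\lceil\sqrt\rho\,\rceil$ equal intervals, and group the points $y$ by the interval containing $y-\theta_y$. For $y$ and $z$ in the same group,
$$|y-z|+|\theta_y-\theta_z|=|(y-\theta_y)-(z-\theta_z)|\le\rho^{-1/2},$$
so $P_{\theta_y}(y)\le eP_{\theta_z}(y)$. Fixing $z$ and summing over $y$ shows that each group contributes at most $e$. ∎

### C.2 The guarantee

All implied constants in this subsection are absolute, and $\rho$ is large.

Since $V$ is continuous, some optimal policy has finite support. A posterior with cutoff $t$ lies in the polytope $\{\mu:E_\mu h(t,\omega)=0\}$, whose vertices are supported on at most two states. We may therefore take every posterior to have this form, as in Kolotilin, Corrao and Wolitzky (2023, Theorem 2).

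A *signal* of this policy is described by states $x\le y$, the posterior probability $w$ of $y$, and the cutoff $T$. Either $x=T=y$, or $x<T<y$ and
$$(1-w)h(T,x)+wh(T,y)=0. \tag{4}$$
We use $\mathbb P$ and $\mathbb E$ for the distribution of signals. The *contribution* of a set of signals $\mathcal E$ is $\mathbb E[F(T);\mathcal E]$.

Lemma 2(b) gives $F(\theta)\,\mathbb P(T\ge\theta)\le C$ for all $\theta$. So if $T\in[\alpha,\beta]$ on $\mathcal E$, then
$$\mathbb E[F(T);\mathcal E]\le C+\int_\alpha^\beta f(\theta)\,\mathbb P(\mathcal E,\ T\ge\theta)\,d\theta. \tag{5}$$

Because $f$ is log-concave, so is $F$ (Bagnoli and Bergstrom, 2005). Thus $\lambda=f/F$ is nonincreasing. Let $\theta_c$ maximize $f(\theta)e^{-2\rho\theta}$. This function is nondecreasing before $\theta_c$ and nonincreasing after it. For $\theta\ge\theta_c+1/\rho$, integrating $f$ over $[\theta-1/\rho,\theta]$ gives $F(\theta)\ge f(\theta)(1-e^{-2})/(2\rho)$. Hence
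$$\lambda(\theta)\le3\rho\qquad\text{for }\theta\ge\theta_c+1/\rho. \tag{6}$$
Put $\theta_1=\theta_c+2/\rho$. By (5) and (6),
$$\mathbb E[F(T);\ \alpha\le T\le\beta]\le C\bigl(1+3\rho(\beta-\alpha)\bigr)\qquad\text{for }\theta_1\le\alpha\le\beta\le1. \tag{7}$$

Steps 1–3 remove signals whose total contribution is $O(C)$. Step 4 derives a budget constraint for the other signals, and Steps 5 and 6 turn it into the bound.

**Step 1: Signals with $T\le\theta_c$.** Split each nondegenerate such signal by Lemma 3, with $\theta=\min\{y,\theta_c\}$. On $[0,\theta_c]$, $F(t)$ is a convex function of $e^{2\rho t}$. So the weight in (3) is at least
$$\frac12\cdot\frac{F(T)-F(x)}{F(\theta)-F(x)},$$
and the split earns at least $F(T)/2$. Each resulting posterior is degenerate or has cutoff $\theta_c$. By Lemma 2 these posteriors earn at most $2C$ in total. The signals with $T\le\theta_c$ therefore contribute at most $4C$.

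**Step 2: Signals that gain little over disclosure.** Call a signal *opaque* if
$$F(T)>100\,[(1-w)F(x)+wF(y)].$$
By Lemma 2(a), the other signals contribute at most $100C$. An opaque signal is nondegenerate and satisfies
$$F(x)<F(T)/100,\qquad wF(y)<F(T)/100,\qquad w<1/100. \tag{8}$$

Call an opaque signal *wide* if $x\le T-1/\rho$. For a wide signal, (4) gives $wA(T,y)\ge(1-w)(1-e^{-1})B(T,x)$. Therefore
$$wA(T,y)\ge\tfrac12B(T,x)\ge\tfrac12A(T,T). \tag{9}$$
In particular $e^{\rho(y-T)}\ge A(T,y)/A(T,T)\ge50$, so $y\ge T+2/\rho$.

Every opaque signal with $T\ge\theta_1$ is wide. Indeed, (6) and (8) give $F(T-1/\rho)\ge e^{-3}F(T)>F(x)$.

**Step 3: Opaque signals with $\theta_c<T<\theta_1$.** A wide signal in this range has $y\ge\theta_1$. Split it by Lemma 3 with $\theta=\theta_1$. The left side of (3) is at least $e^{-4}(1-e^{-1})>1/100$. By Lemma 2(b), these signals contribute at most $100C$.

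Let $\mathcal N$ be the set of the remaining opaque signals in this range, and suppose it is nonempty. Let $J=[\theta_c,\min\{\theta_1,1\}]$. For a signal in $\mathcal N$ with posterior $\mu$, put $g_\mu(\theta)=E_\mu h(\theta,\omega)$. Then
$$-g_\mu'(\theta)=\rho\,E_\mu\bigl[\omega A(\theta,\omega)+(1-\omega)B(\theta,\omega)\bigr].$$

At $\theta=T$ we have $E_\mu A=E_\mu B$. Since $A$ increases and $B$ decreases in $\omega$, Chebyshev's association inequality shows that the last expectation is then at least $E_\mu B$. It is also at most $2E_\mu B$. Moreover, $E_\mu B$ lies between $0.99\,B(T,x)$ and $B(T,x)$.

The functions $\ln A$ and $\ln B$ are $\rho$-Lipschitz in each argument, and $x$, $T$ and all points of $J$ are within $2/\rho$ of $\theta_c$. So there are absolute constants $K_1,K_2>0$ such that, with $D=\rho B(\theta_c,\theta_c)$,
$$K_1D\le-g_\mu'(\theta)\le K_2D\qquad\text{for all }\theta\in J .$$

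Pool the signals in $\mathcal N$, and let $\bar T\in J$ be the resulting cutoff. Then $\bar T>\theta_c$ and
$$K_2D(\bar T-\theta_c)\ge\mathbb E[g_\mu(\theta_c)\mid\mathcal N]\ge K_1D\,\mathbb E[T-\theta_c\mid\mathcal N].$$
For $\theta\le\theta'$ in $J$ we have $f(\theta')\le e^4f(\theta)$. It follows that
$$F(T)\le F(\bar T)\Bigl(1+e^4\,\frac{T-\theta_c}{\bar T-\theta_c}\Bigr).$$
Taking expectations and applying Lemma 2(b), $\mathcal N$ contributes at most $(1+e^4K_2/K_1)C$.

**Step 4: A budget constraint.** It remains to bound the contribution of the set $\mathcal M$ of opaque signals with $T\ge\theta_1$. All of them satisfy (9).

Let $\theta^*$ be the largest $\theta\in[\theta_1,1]$ such that
$$F(\theta)\,\mathbb P(\mathcal M,\ T\ge\theta)\ge C/\sqrt\rho .$$
The left side is upper semicontinuous, so a largest such $\theta$ exists if any does. If none does, (5) and (6) bound the contribution of $\mathcal M$ by $C(1+3\sqrt\rho)$, and we are done. Otherwise the same bound applies to the signals in $\mathcal M$ with $T\ge\theta^*$.

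Define
$$Z(\theta)=\sum_{\omega\ge\theta^*}\mu_0(\omega)A(\theta,\omega).$$
For a signal in $\mathcal M$ with $T\ge\theta^*$ and any $\theta\le\theta^*$, (9) gives
$$wA(\theta,y)=wA(T,y)e^{\rho(T-\theta)y}\ge\tfrac12A(\theta,T)\ge\tfrac12A(\theta,\theta^*).$$
Summing over these signals gives the first inequality below, and Lemma 2(a) gives the second:
$$\frac{C}{2\sqrt\rho}\cdot\frac{A(\theta,\theta^*)}{F(\theta^*)}\le Z(\theta)\le\frac{C\,e^{\rho(1-\theta)}}{F(\theta)}\qquad\text{for }0<\theta\le\theta^*. \tag{10}$$

We claim that
$$\mathbb E\Bigl[\frac{B(T,x)}{Z(T)};\ \mathcal M,\ T\le\theta^*\Bigr]=O(\sqrt\rho). \tag{11}$$
By (9), it suffices to bound the expectation of $wA(T,y)/Z(T)$ over the same signals.

By Bayes plausibility, the signals with $y\ge\theta^*$ account for at most
$$\sum_{\omega\ge\theta^*}\max_\theta\frac{\mu_0(\omega)A(\theta,\omega)}{Z(\theta)},$$
which is $O(\sqrt\rho)$ by Lemma 4.

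Now take a signal with $y<\theta^*$. The function $\psi(\omega)=A(T,\omega)/F(\omega)$ is log-convex, and (8) and (9) give $\psi(y)>\psi(T)$. Since $T<y<\theta^*$, convexity and (10) yield
$$\psi(y)\le\psi(\theta^*)\le2\sqrt\rho\,Z(T)/C .$$
Thus $wA(T,y)/Z(T)\le2\sqrt\rho\,wF(y)/C$. By Lemma 2(a), these signals account for at most $2\sqrt\rho$. This proves (11).

**Step 5: Cheap and expensive signals.** Set
$$d=\frac1\rho\ln\frac{\sqrt\rho}{\ln^2\rho},$$
so that $d\sim(\ln\rho)/(2\rho)$ and $d\ge1/\rho$ for large $\rho$. By (7), the signals in $\mathcal M$ with $\theta^*-2d\le T\le\theta^*$ contribute $O(C\ln\rho)$. Those with $F(T)\le C$ contribute at most $C$. We are left with the set $\mathcal R$ of signals in $\mathcal M$ that have $T<\theta^*-2d$ and $F(T)>C$.

On $[\theta_1,\theta^*]$ define
$$b(\theta)=\frac1{\rho\theta}\ln\frac{Z(\theta)F(\theta)}{4C},\qquad m(\theta)=-\frac{Z'(\theta)}{\rho Z(\theta)},\qquad\kappa=b+m .$$
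The function $m$ takes values in $[\theta^*,1]$. It is nonincreasing because $\ln Z$ is convex. We claim that
$$\mu_0\{\omega:1-\omega\le b(\theta)\}\le C/F(\theta)\qquad\text{for }\theta_1\le\theta\le\theta^*-d. \tag{12}$$

Suppose not. The states $\omega\ge\theta^*$ have mass at most $C/F(\theta)$, by Lemma 2(a). Take all of this mass, and add mass from other states with $1-\omega\le b(\theta)$, to form a measure $\nu\le\mu_0$ whose total mass lies in $(C/F(\theta),\,2C/F(\theta)]$. The states $\omega\ge\theta^*$ satisfy $h(\theta,\omega)\ge A(\theta,\omega)/2$, because $\theta^*-\theta\ge1/\rho$. The added states satisfy
$$h(\theta,\omega)\ge-B(\theta,\omega)\ge-Z(\theta)F(\theta)/(4C).$$
Hence $\sum_\omega\nu(\omega)h(\theta,\omega)\ge Z(\theta)/2-Z(\theta)/2=0$, contradicting Lemma 2(b). This proves (12).

In particular $b(T)<1$ on $\mathcal R$, since $F(T)>C$ there.

Call a signal in $\mathcal R$ *cheap* if $T(1-x)\le Tb(T)-d$, and *expensive* otherwise. An expensive signal satisfies
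$$F(T)<4Ce^{\rho d}\,B(T,x)/Z(T).$$
By (11), the expensive signals contribute $O(C\rho/\ln^2\rho)$.

A cheap signal has $b(T)\ge1-x\ge1-T$, so $1\le\kappa(T)\le2$. Put $s=d/\kappa(T)\in[d/2,d]$ and $T^+=T+s$, so that $T^+\le\theta^*-d$. Since $\ln Z$ is convex and $F$ is increasing,
$$T^+b(T^+)\ge Tb(T)-s\,m(T)\ge T(1-x)+s\,b(T)\ge T^+(1-x).$$
So (12) gives $\mu_0\{\omega\ge x\}\le C/F(T^+)$.

Any set of signals has probability at most $\mu_0\{\omega\ge x\}$, where $x$ is the lowest state that the set uses. Therefore
$$\mathbb P(\text{cheap},\ T^+\ge z)\le C/F(z)\qquad\text{for all }z\in(0,1]. \tag{13}$$

**Step 6: The contribution of cheap signals.** Let $\xi=(\ln\rho)^{-1/2}$. We cover the cheap signals by three classes. For each nonempty class, $\alpha$ and $\beta$ denote its smallest and largest cutoffs.

*Signals with $\lambda(T+d)\ge\xi\rho$.* For $\theta\in[\alpha,\beta]$ we have $F(\theta+d/2)\ge e^{\xi\rho d/2}F(\theta)$. By (5), (6) and (13), this class contributes at most $C(1+3\rho e^{-\xi\rho d/2})$. This is $O(C\rho/\ln^2\rho)$, because $\xi\rho d/2\sim\frac14\sqrt{\ln\rho}$.

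*Signals with $\lambda(T+d)<\xi\rho<\lambda(T)$.* Here $\beta-\alpha\le d$, so (7) bounds the contribution by $O(C\ln\rho)$.

*Signals with $\lambda(T)\le\xi\rho$.* Differentiating $\theta b(\theta)$ gives, on $[\alpha,\beta]$,
$$-\theta b'(\theta)=\kappa(\theta)-\lambda(\theta)/\rho\ge\kappa(\theta)-\xi .$$
So $b'<0$ and $\kappa'<0$ wherever $\kappa>\xi$. As $\kappa(\beta)\ge1>\xi$, it follows that $\kappa\ge1$ on all of $[\alpha,\beta]$, and that $b$ and $\kappa$ decrease there. Also $0\le b(\beta)\le b(\alpha)<1$.

The upper bound in (10) gives $\theta b(\theta)\le1-\theta$, that is, $\theta\le1/(1+b(\theta))$. Consequently
$$\int_\alpha^\beta\kappa(\theta)\,d\theta\le\xi+\int_\alpha^\beta\frac{-b'(\theta)}{1+b(\theta)}\,d\theta\le\xi+\ln2. \tag{14}$$

Write $s(\theta)=d/\kappa(\theta)\le d$. The map $\theta\mapsto\theta+s(\theta)$ is increasing. By (5) and (13), this class therefore contributes at most
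$$C+C\int_\alpha^\beta\frac{f(\theta)}{F(\theta+s(\theta))}\,d\theta .$$
Since $\lambda$ is nonincreasing and $ve^{-sv}\le1/(es)$ for all $v\ge0$,
$$\frac{f(\theta)}{F(\theta+s(\theta))}\le\lambda(\theta)e^{-s(\theta)\lambda(\theta+d)}\le\bigl[\lambda(\theta)-\lambda(\theta+d)\bigr]+\frac{\kappa(\theta)}{ed}.$$
The bracketed term integrates to at most $d\lambda(\alpha)\le\rho d$, and (14) bounds the integral of the last term.

Adding the contributions from all six steps,
$$\mathrm{OPT}\le C\Bigl(\frac{\ln2+\xi}{ed}+O\Bigl(\frac{\rho}{\ln^2\rho}\Bigr)\Bigr)=(1+o(1))\,L(\rho)\,C .$$
This proves part (i). ∎

### C.3 The example

Fix $\varepsilon\in(0,1/4)$. Limits are taken as $\rho\to\infty$ with $\varepsilon$ fixed, and they are uniform in the index $j$ and in the policy considered. We use unnormalized prior weights, which leaves ratios of values unchanged.

**Construction.** Let
$$\delta=\frac{2}{\ln\rho},\qquad k=\delta\rho,\qquad F(\theta)=\theta^k .$$
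The density vanishes at 0, and we correct this at the end. Define target cutoffs
$$t_j=\tfrac12e^{j/\rho}\in[\tfrac12,1-\varepsilon],\qquad j=0,\dots,N,\qquad N=\lfloor\rho\ln(2-2\varepsilon)\rfloor .$$
Then $F(t_{j+1})=e^\delta F(t_j)$ and $t_{j+1}-t_j\ge1/(2\rho)$. Let
$$g(\theta)=1-\theta-\varepsilon^2+\tfrac12\varepsilon^2\theta^2 .$$

The *high states* are $y_j=1-\varepsilon^2t_j>1-\varepsilon$, with weights
$$n_j=\exp\bigl(-\rho\varepsilon^2(1-t_j+t_j^2/2)\bigr)\le e^{-\rho\varepsilon^2/2}.$$
Their total weight is $o(1)$. Expanding the exponent shows that
$$n_jA(\theta,y_j)=e^{\rho g(\theta)}\,e^{-\rho\varepsilon^2(\theta-t_j)^2/2}. \tag{15}$$

The *low states* $x_j$ have weights $m_j=(1-e^{-\delta})/F(t_j)$, so that
$$m_j\le\delta/F(t_j),\qquad\sum_{i\ge j}m_i\le1/F(t_j). \tag{16}$$
Their positions are defined by
$$m_jB(t_j,x_j)=\tfrac12e^{\rho g(t_j)}. \tag{17}$$
Explicitly, $x_j=X(t_j)$, where
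$$X(\theta)=1-\frac{g(\theta)+\delta\ln\theta-\rho^{-1}\ln(2-2e^{-\delta})}{\theta}.$$

The function $X$ converges in $C^1[\frac12,1]$ to $1-g(\theta)/\theta$. This limit has a positive derivative and equals $7\varepsilon^2/4$ at $\theta=1/2$. Moreover, on $[\frac12,1-\varepsilon]$,
$$g(\theta)-(1-\theta)(1-\varepsilon)=\varepsilon(1-\theta)-\varepsilon^2+\tfrac12\varepsilon^2\theta^2\ge\varepsilon^2/8 .$$
In particular the limit is below $1-\varepsilon$ at $\theta=1-\varepsilon$. For large $\rho$ we thus have $0<x_0<\dots<x_N<1-\varepsilon$ and
$$t_j(1-x_j)-(1-t_j)(1-\varepsilon)\ge\varepsilon^2/10 .$$
The function $t\mapsto t(1-x_j)-(1-t)(1-\varepsilon)$ increases with slope at most 2. So, for large $\rho$,
$$A(t,1-\varepsilon)\le e^{-\rho\varepsilon^2/20}B(t,x_j)\le\tfrac\delta2B(t,x_j)\qquad\text{whenever }t\ge t_j-\varepsilon^2/40. \tag{18}$$

**A good policy.** Report which pair $\{x_j,y_j\}$ contains the state. Since $y_j-t_j\ge\varepsilon-\varepsilon^2$, equations (15) and (17) give, for large $\rho$,
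$$m_jh(t_j,x_j)+n_jh(t_j,y_j)\ge e^{\rho g(t_j)}\bigl(\tfrac12-e^{-\rho(\varepsilon-\varepsilon^2)}\bigr)\ge0 .$$
Pair $j$ therefore has cutoff at least $t_j$, and
$$\mathrm{OPT}\ge\sum_jm_jF(t_j)=(N+1)(1-e^{-\delta})=(1+o(1))\,k\ln(2-2\varepsilon). \tag{19}$$

**Interval policies.** Fix an interval policy. Merging the cells that consist of one and the same state does not change its value, and leaves at most $2|\Omega|=O(\rho)$ cells. The cells containing only high states earn $o(1)$ in total. At most one cell is *mixed*, meaning that it contains both high and low states. If it has weight below 1, it earns at most 1.

Consider any other cell, with weight $q$ and cutoff $t$. Either it contains only low states, or it is mixed and $q\ge1$. Let $j$ be the smallest index such that the cell has weight at least $\delta q$ on $\{x_0,\dots,x_j\}$. This index exists because the high states have total weight $o(1)$. By minimality of $j$ and (16), $(1-\delta)q\le1/F(t_j)+o(1)$. Hence
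$$v:=qF(t_j)\le1+o(1).$$

At the cutoff, the weighted sums of $A$ and of $B$ over the cell are equal. Therefore
$$\delta qB(t,x_j)\le qA(t,1-\varepsilon)+H(t),\qquad\text{where }H(t)=\sum_in_iA(t,y_i). \tag{20}$$

If the cell has only low states, the term $H(t)$ can be dropped from (20), and (18) forces $t<t_j-\varepsilon^2/40$. The cell then earns at most $v(1-\varepsilon^2/40)^k$. All such cells together earn $O(\rho e^{-k\varepsilon^2/40})=o(1)$.

Now consider the mixed cell. If $t\le t_j$, it earns at most $v$. Suppose that $t>t_j$. By (18), (20) and $y_i\ge1-\varepsilon^2$,
$$\tfrac\delta2\,qB(t_j,x_j)\,e^{\rho(t-t_j)(1-x_j)}\le H(t)\le H(t_j)\,e^{-\rho(1-\varepsilon^2)(t-t_j)} .$$
By (15), (17) and the spacing of the targets, $H(t_j)\le2G\,m_jB(t_j,x_j)$, where
$$G=1+\frac{\sqrt{8\pi\rho}}{\varepsilon}\ \ge\ \sum_{i\in\mathbb Z}e^{-\varepsilon^2i^2/(8\rho)} .$$
Combining these bounds with (16) yields
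$$\rho(t-t_j)(2-\varepsilon^2-x_j)\le\ln(4G/v).$$
For large $\rho$ we also have
$$t_j(2-\varepsilon^2-x_j)=t_j(1-\varepsilon^2)+g(t_j)+o(1)\ge1-2\varepsilon^2 .$$

Put $\sigma=\delta/(1-2\varepsilon^2)$, which is below 1 for large $\rho$. The last two displays give
$$\ln\frac{F(t)}{F(t_j)}\le k\,\frac{t-t_j}{t_j}\le\sigma\ln\frac{4G}{v}.$$
So the mixed cell earns $qF(t)\le v^{1-\sigma}(4G)^\sigma$. Since $\delta\ln(4G)\to1$, in every case
$$\mathrm{INT}\le e^{1/(1-2\varepsilon^2)}+o(1). \tag{21}$$

**Conclusion.** By (19) and (21),
$$\frac{\mathrm{OPT}}{\mathrm{INT}}\ge(1-o(1))\,\frac{2\ln(2-2\varepsilon)}{e^{1/(1-2\varepsilon^2)}}\cdot\frac{\rho}{\ln\rho}.$$
For each fixed $\rho$, replace $f$ by the admissible density proportional to $(\theta+\zeta)^{k-1}$, with $\zeta>0$. As $\zeta\to0$, its distribution function converges uniformly to $\theta^k$, so the values of all policies converge uniformly. The bound therefore holds for an admissible density. Letting $\varepsilon$ tend to zero slowly enough as $\rho\to\infty$ proves part (ii). ∎
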